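# The Topological Price of Output Perturbation: Optimal Rates for Centered Noise on Spheres and Manifolds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to release a direction, rotation or subspace privately is to compute a statistic on a manifold and perturb it there, with noise calibrated to its global sensitivity. For the circular mean, this has been observed to be less accurate than local privacy. We determine how accurate the method can be when the statistic may be freely redesigned and randomized.

Fix a target on a closed manifold: either a nondegenerate smooth function of a sample mean on a compact region, or the Fréchet mean of tightly clustered data with unknown center. Suppose that the noise is *centered*, meaning at least as concentrated around its input as uniform noise. For $N$ records, $\epsilon\le1$ and large $\epsilon N$, the optimal $L^p$ error is then

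$$\Theta\big((\epsilon N)^{-k/(k+p)}\big),$$

where $k$ is the lowest dimension in which the target is homotopically nontrivial. The same rate limits every private mechanism whose output, given its public coins, must also be concentrated at that scale on all datasets.

In particular, the optimal root mean squared error has order $(\epsilon N)^{-1/3}$ for well-conditioned circular means, mean rotations and real principal components, although unrestricted central mechanisms reach $(\epsilon N)^{-1}$. On the circle, the lower bound survives arbitrary post-processing. We also prove a sharp square-root law for deterministic statistics on spheres.

## CCS CONCEPTS

• **Security and privacy** → **Data anonymization and sanitization**; • **Mathematics of computing** → *Algebraic topology*.

## KEYWORDS

directional data; differential privacy; global sensitivity; homotopy

## 1 INTRODUCTION

Many summaries of personal data lie in curved spaces. An average wake time is a point on a circle, an average location is a point on a sphere, and a principal component is a point in a projective space. *Differential privacy (DP)* [7] offers a general recipe for releasing them: compute a statistic, bound the effect of one record, and add noise on that scale. This recipe is called *output perturbation*. It has been developed for spheres by Weggenmann and Kerschbaum [21] and for Riemannian manifolds by Reimherr et al. [19].

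Both works meet an obstacle. On manifolds, the sensitivity is bounded by assuming that the data lie in a small ball known in advance [19]. Without such an assumption, one record can reverse the circular mean. Weggenmann and Kerschbaum accordingly found that perturbing each record locally gives *better* results than perturbing the mean, and concluded that the local model is superior for such statistics.

**Problem.** A curator can always imitate a local protocol, so this finding concerns output perturbation rather than the central model. Its scope is less clear. One might clip the data, replace the mean by a more stable statistic, randomize that statistic, or change the noise. We ask for the best accuracy attainable by these means.

Randomization does help. On the circle, pick a random window of width $t$. Let the statistic follow the circular mean outside the window, and let it run backwards around the clock inside the window. Since it no longer winds around the circle, it extends to all datasets with sensitivity $O(1/(tN))$. It is grossly wrong with probability $O(t)$. The mean squared error is thus $O((t\epsilon N)^{-2}+t)$, and the best $t$ gives a root mean squared error of order $(\epsilon N)^{-1/3}$.

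We show that this is optimal, and that it is one case of a general law.

**Contributions.** Our rates hold for $\epsilon\le1$ and large $\epsilon N$, with constants that depend on the estimation problem and on $p$.

- In Section 3.3, we prove that the *optimal $L^p$ risk of output perturbation with centered noise* is $\Theta((\epsilon N)^{-k/(k+p)})$ for the two families of targets in Definition 9. The integer $k$ is a homotopy invariant. For Fréchet means, it is the index of the first nonzero homotopy group of the manifold.
- The same theorem bounds *all* private mechanisms. Given its public coins, no mechanism can be concentrated on every dataset and accurate on the admissible ones, both at a better rate.
- In Section 3.4, we allow *arbitrary post-processing* for the mean direction. The rate on the circle is unchanged. On $\mathbb S^{n-1}$, under pure DP, gross errors still occur with probability $\Omega((\epsilon N)^{-(n-1)})$.
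- In Section 3.5, we prove a *square-root law* for deterministic statistics with values in $\mathbb S^{n-1}$. Two datasets clustered at opposite poles are always mapped within $\sqrt n$ times the Euclidean sensitivity of each other. The constant $\sqrt n$ is exact as $N\to\infty$.
- In Section 3.6, we settle the *comparison with the local model* for smooth functions of a mean. For fixed $\epsilon$, the local model has a better order of risk than centered output perturbation exactly when $p>k$.

## 2 BACKGROUND

This section collects the notions from privacy and geometry that our statements use.

### 2.1 Differential Privacy

A dataset is a tuple $D=(x_1,\dots,x_N)\in\mathcal X^N$. We write $d_H$ for the Hamming distance and call datasets at distance one *adjacent*. The *sensitivity* of a map from $\mathcal X^N$ to a metric space is the supremum of the distance between its values on adjacent datasets.

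**Definition 1.** Distributions $P,P'$ are $(\epsilon,\delta)$-*indistinguishable* if $P[A]\le e^\epsilon P'[A]+\delta$ for all events $A$, and likewise with $P,P'$ exchanged. A mechanism is $(\epsilon,\delta)$-DP if its outputs on adjacent datasets are $(\epsilon,\delta)$-indistinguishable. We write $\epsilon$-DP when $\delta=0$.

In the non-interactive *local model*, each record is passed through its own $\epsilon$-DP mechanism, and the analyst sees only the results. Throughout the paper,

$$0<\epsilon\le1,\qquad 0\le\delta\le\epsilon/50,\qquad h:=\lfloor2/\epsilon\rfloor .$$

Note that $\max\{2,1/\epsilon\}\le h\le2/\epsilon$.

**Fact 2 (Group privacy).** *If $P$ and $P'$ are joined by at most $h$ steps of $(\epsilon,\delta)$-indistinguishability, then $P[A]\le8P'[A]+1/7$. In particular, $P[A]\ge0.95$ implies $P'[A]\ge0.1$.*

### 2.2 Directional statistics and homotopy

Let $Y$ be a connected closed Riemannian manifold of dimension $\ell\ge1$, with distance $d$ and closed balls $B(y,r)$. The main example is the unit sphere $\mathbb S^{n-1}\subset\mathbb R^n$, $n\ge2$, with the surface distance.

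*2.2.1 Means.* The *mean direction* of unit vectors is $\bar x/\|\bar x\|$, where $\bar x$ is their average. The *Fréchet mean* of points in $Y$ minimizes $\sum_i d(y,x_i)^2$ over $y\in Y$.

**Fact 3 (Karcher [15], Afsari [1]).** *There are constants $R,C>0$, with $R$ below the injectivity radius of $Y$, for which the following holds. A dataset in a ball of radius at most $2R$ has a unique Fréchet mean, which lies in that ball. If two datasets $(x_i)$, $(x_i')$ lie in a common such ball, their means are within $\frac CN\sum_i d(x_i,x'_i)$ of each other.*

*2.2.2 Obstructions.* A continuous map is *essential* if it is not homotopic to a constant.

**Definition 4.** The *order* $\operatorname{ord}(g)$ of a continuous map $g:V\to Y$ is the least dimension of a finite simplicial complex $L$ that admits a continuous $u:L\to V$ with $g\circ u$ essential. It is $\infty$ if no such complex exists.

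The order is at least one, since $Y$ is connected. Let $k(Y)$ be the least $j\ge1$ with $\pi_j(Y)\ne0$. This number is finite by Whitehead's theorem, because a closed manifold is not contractible [13].

**Lemma 5.** *If $g:V\to Y$ has a continuous right inverse, then $\operatorname{ord}(g)=k(Y)$.*

**Fact 6 (Borsuk).** *A null-homotopic map $G:\mathbb S^{n-1}\to\mathbb S^{n-1}$ satisfies $G(x)=G(-x)$ for some $x$.*

## 3 OUTPUT PERTURBATION ON MANIFOLDS

We first specify the mechanisms and the estimation problems. We then give the optimal rate, two refinements for spheres, and the baselines. The proofs are in Appendix A.3.

### 3.1 Mechanisms

**Definition 7.** A *seeded mechanism* draws a seed $\omega$ independently of the data and runs a mechanism $\mathcal M_\omega$ with values in $Y$ that is $(\epsilon,\delta)$-DP for each $\omega$. Its *spread* is the infimum of all $\alpha$ such that, for every $\omega$ and every $D\in\mathcal X^N$, some ball of radius $\alpha$ contains $\mathcal M_\omega(D)$ with probability at least $0.95$.

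Every private mechanism is seeded, with a trivial seed. A bound on the spread is the usual kind of worst-case error bar: on each dataset, the output is within $\alpha$ of *some* statistic, which may depend on the seed.

**Definition 8.** An *output perturbation* is a seeded mechanism $\mathcal M_\omega(D)=K_\omega(f_\omega(D))$ in which

- $f_\omega:\mathcal X^N\to Y$ is any function, with sensitivity at most $\Delta_\omega>0$;
- $K_\omega$ is a Markov kernel on $Y$ such that $K_\omega(y)$ and $K_\omega(y')$ are $(\epsilon,\delta)$-indistinguishable whenever $d(y,y')\le\Delta_\omega$.

It is *centered* if $K_\omega(y)[B(y,r)]\ge\operatorname{vol}B(y,r)/\operatorname{vol}Y$ for all $\omega,y,r$.

The statistic need not be continuous, symmetric or efficiently computable. Noise is centered whenever its density is nonincreasing in the distance from $y$. This covers the von Mises–Fisher, Purkayastha and Wrapped Laplace mechanisms [21], as well as Riemannian Laplace and Gaussian noise [14, 19]. A kernel that is not required to be centered may include any post-processing.

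### 3.2 Estimation problems

A mean direction is ill-conditioned when $\bar x$ is close to zero. We therefore require accuracy only on *admissible* datasets, while privacy must hold on all datasets.

**Definition 9.** We consider two families of problems, each with a target $\theta$ and an order $k$.

**(A) Smooth functions of a mean.** Let $\varphi:\mathcal X\to\mathbb R^m$ be bounded, and put $\bar\varphi(D)=\frac1N\sum_i\varphi(x_i)$. Let $g:V\to Y$ be $C^1$ on an open set $V\subseteq\mathbb R^m$. Let $U\subseteq V\cap\operatorname{conv}\varphi(\mathcal X)$ be compact, with interior $W$. A dataset is admissible if $\bar\varphi(D)\in U$. We set

$$\theta(D)=g(\bar\varphi(D)),\qquad k=\operatorname{ord}(g).$$

We require *nondegeneracy*: the differential of $g$ is surjective at some point of $W$, and $\operatorname{ord}(g|_W)=k$.

**(B) Fréchet means with unknown center.** Let $\mathcal X=Y$, and fix $\rho>0$ sufficiently small in terms of $Y$. A dataset is admissible if it lies in some ball of radius $\rho$. The target $\theta(D)$ is its Fréchet mean, and $k=k(Y)$.

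If $g$ has a smooth right inverse with values in $W$, then nondegeneracy holds and $k=k(Y)$ by Lemma 5. For example, the *mean direction problem* has $\varphi(x)=x$, $g(u)=u/\|u\|$ and $U=\{1/2\le\|u\|\le1\}$. A right inverse is $y\mapsto3y/4$, so $k=n-1$.

For $1\le p<\infty$, the *risk* of a mechanism is

$$\mathcal R_p(\mathcal M)=\sup_{D\text{ admissible}}\big(\mathbb E\,d(\mathcal M(D),\theta(D))^p\big)^{1/p}.$$

The expectation includes the seed. In statements about these problems, $c,C>0$ depend only on the problem and on $p$, and $\epsilon N$ is assumed to exceed such a constant.

### 3.3 The optimal rate

**Theorem 10 (Homotopy determines the rate).** *For a problem of type (A) or (B), let*

$$\alpha_*=(\epsilon N)^{-k/(k+p)},$$

*with $\alpha_*=(\epsilon N)^{-1}$ if $k=\infty$.*

1. *Some centered output perturbation with $\delta=0$ has risk and spread at most $C\alpha_*$.*
2. *Every centered output perturbation has risk at least $c\alpha_*$.*
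3. *Every seeded mechanism has risk or spread at least $c\alpha_*$.*

Part 3 makes no assumption on the form of the mechanism. If $k<\infty$, a mechanism with risk $O(1/(\epsilon N))$ cannot have spread of that order, whichever statistic its error bar refers to.

*3.3.1 Two sources of error.* A statistic of low sensitivity is defined on all mixtures of records, and these form a convex set. It therefore cannot follow an essential map everywhere. The next lemma measures how often it must fail. Here $r_0>0$ depends only on $Y$.

**Lemma 11 (Gross errors).** *Let $k<\infty$. There are a constant $a_0>0$ and, for each large $N$, a finitely supported distribution $\mu$ on admissible datasets with the following property. Suppose that $(\epsilon N)^{-1}\le a\le a_0$, and that $F:\mathcal X^N\to Y$ satisfies $d(F(D),F(D'))\le a$ whenever $d_H(D,D')\le h$. Then*

$$\mu\{D:d(F(D),\theta(D))\ge r_0\}\ge c\,(a\epsilon N)^{-k}.$$

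A high sensitivity makes these failures rare, but forces large noise.

**Lemma 12 (Noise).** *For each large $N$, there is a finitely supported distribution $\mu'$ on admissible datasets with the following property. For every statistic $f$, bound $\Delta$ and kernel $K$ as in Definition 8, and for $D\sim\mu'$,*

$$\Pr\big[d(K(f(D)),\theta(D))\ge c\min\{1,h\Delta\}-C/N\big]\ge1/2 .$$

*3.3.2 A matching statistic.* The random window from the introduction generalizes to a neighborhood of a randomly shifted grid skeleton of codimension $k$.

**Lemma 13 (Random cuts).** *If $k<\infty$ and $0<t\le1/2$, there is a random statistic $f_\omega:\mathcal X^N\to Y$ with sensitivity at most $C/(tN)$ for every $\omega$, such that*

$$\Pr_\omega[f_\omega(D)\ne\theta(D)]\le Ct^k$$

*for each admissible $D$. If $k=\infty$, then $\theta$ extends to $\mathcal X^N$ with sensitivity at most $C/N$.*

### 3.4 Arbitrary post-processing

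A kernel that is not centered could treat the statistic as a code word and decode it. On the circle, this gains at most a constant factor.

**Theorem 14.** *Consider the mean direction problem on $\mathbb S^{n-1}$ and any output perturbation, centered or not.*

1. *If $n=2$, then $\mathcal R_p\ge c\,(\epsilon N)^{-1/(1+p)}$.*
2. *If $\delta=0$, then on some admissible dataset the error exceeds one radian with probability at least $c\,(\epsilon N)^{-(n-1)}$.*

Part 2 gives $\mathcal R_p\ge c(\epsilon N)^{-(n-1)/p}$. We do not determine the optimal risk under arbitrary post-processing for $n\ge3$.

### 3.5 A square-root law for deterministic statistics

Without a seed, we can obtain exact constants. In this subsection, $\Delta_2(f)$ denotes the sensitivity of $f:(\mathbb S^{n-1})^N\to\mathbb S^{n-1}$ in Euclidean distance, and $n,N$ are unrestricted.

**Definition 15.** Datasets $D,D'$ are *$\eta$-opposite* if, for some unit vector $x$, all records of $D$ lie within Euclidean distance $\eta$ of $x$ and all records of $D'$ lie within $\eta$ of $-x$. The *separation* of $f$ is

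$$s(f)=\lim_{\eta\downarrow0}\ \inf_{D,D'\ \eta\text{-opposite}}\|f(D)-f(D')\|.$$

Let $\operatorname{Sep}(n,N)$ be the supremum of $s(f)/\Delta_2(f)$ over nonconstant $f$.

For the unnormalized average $\bar x$, the corresponding ratio is $N$. Requiring values on the sphere reduces it to a square root and caps it in terms of the dimension.

**Theorem 16 (Square-root law).** *For every $f$ and $\eta>0$, some $\eta$-opposite datasets satisfy*

$$\|f(D)-f(D')\|\le\sqrt{\min\{n,2N\}}\;\Delta_2(f).$$

*Conversely, $\operatorname{Sep}(n,N)\ge\frac19\sqrt{\min\{n,N\}}$ for all $n,N$, and*

$$\lim_{N\to\infty}\operatorname{Sep}(n,N)=\sqrt n .$$

**Corollary 17.** *For every output perturbation on $\mathbb S^{n-1}$ with a trivial seed and $\delta=0$, and every $\eta>0$, the outputs on some $\eta$-opposite datasets are $(\lceil\pi\sqrt n/2\rceil\epsilon,0)$-indistinguishable.*

On the circle, two populations whose wake times lie twelve hours apart can thus be $3\epsilon$-indistinguishable, however large they are.

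### 3.6 Central and local baselines

The following bounds are standard consequences of the Laplace mechanism [7] and of lower bounds for counting [2].

**Proposition 18.** *For a problem of type (A), the optimal risk of unrestricted $(\epsilon,\delta)$-DP mechanisms is $\Theta(1/(\epsilon N))$. In the local model, the optimal risk lies between $c/\sqrt N$ and $C/(\epsilon\sqrt N)$.*

Comparing $k/(k+p)$ with $1/2$ gives the precise form of the observation in [21].

**Corollary 19.** *Fix $\epsilon$ and a problem of type (A), and let $N\to\infty$. The optimal local risk is of smaller order than the optimal risk of centered output perturbation if $p>k$. It is of the same order if $p=k$, and of larger order if $p<k$. Centered output perturbation attains the unrestricted central rate if and only if $k=\infty$.*

## 4 APPLICATIONS

We now evaluate the exponent for several common statistics.

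*Principal subspaces.* For unit vectors in $\mathbb R^n$ and $1\le r<n$, let $\varphi(x)=xx^\top$, viewed in the affine space of symmetric matrices of trace one. Let $g$ return the leading $r$-dimensional eigenspace wherever $\lambda_r>\lambda_{r+1}$. Let $U$ consist of the positive semidefinite matrices with $\lambda_r-\lambda_{r+1}\ge1/(2r)$. Sending a subspace with projection $P$ to $3P/(4r)+I/(4n)$ gives a right inverse into $W$. Real Grassmannians are not simply connected, so $k=1$ in every dimension. For complex unit vectors, the same construction with $r=1$ has values in $\mathbb{CP}^{n-1}$, and $k=2$.

*Rotations.* Let $\varphi$ be the inclusion of $SO(3)$ in $\mathbb R^{3\times3}$, and let $g$ be the orthogonal polar factor of a matrix with positive determinant. Let $U$ consist of those such matrices in $\operatorname{conv}SO(3)$ whose singular values are at least $1/2$. Scaling a rotation by $3/4$ is a right inverse into $W$, and $k=1$.

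**Table 1: Exponent $\gamma$ in the optimal risk $(\epsilon N)^{-\gamma}$ of centered output perturbation.**

| Target | $k$ | Mean error | Root mean squared error |
|---|---|---|---|
| Mean time of day | 1 | 1/2 | 1/3 |
| Mean location on the globe | 2 | 2/3 | 1/2 |
| Mean direction on $\mathbb S^{n-1}$ | $n-1$ | $(n-1)/n$ | $(n-1)/(n+1)$ |
| Real principal subspace | 1 | 1/2 | 1/3 |
| Complex principal axis | 2 | 2/3 | 1/2 |
| Mean rotation | 1 | 1/2 | 1/3 |
| Clustered Fréchet mean, $\pi_1(Y)\ne0$ | 1 | 1/2 | 1/3 |

The exponent depends on the map $g$, not only on its range. For instance, take the mean direction on $\mathbb S^3$ followed by the Hopf map to $\mathbb S^2$. This target has order $3$, because the Hopf map is essential and $\mathbb S^3$ is $2$-connected.

For the type (A) problems in the table, the practical remedy is to perturb $\bar\varphi$ *before* applying $g$. At the optimal rate, this ambient mechanism is more accurate by a power of $\epsilon N$ than every centered mechanism that adds its noise on the manifold.

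## 5 RELATED WORK

Calibrating noise to sensitivity, including in general metric spaces, goes back to Dwork et al. [7]. Weggenmann and Kerschbaum [21] construct mechanisms for spheres and report the comparison that motivates this paper. Reimherr et al. [19], Soto et al. [20] and Jiang et al. [14] study private Fréchet means for data in a prescribed ball. Theorem 10 gives the cost, for centered output perturbation, of not knowing the center of that ball. We know of no earlier determination of these rates.

Lipschitz extensions [18] replace a statistic by one of lower sensitivity. When the replacement has values in $Y$, our lower bounds apply to it. Smooth sensitivity [17] chooses the noise scale from the data and falls outside Definition 8. So do adaptive sequences of noisy queries, whose power for selection is studied by Leeman and Manurangsi [16]. Both remain subject to part 3 of Theorem 10.

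Topological obstructions to averaging are classical. Eckmann [8] and Chichilnisky and Heal [5] study continuous, symmetric, unanimous means. Ellis [11] shows that measures of location for directional and axial data must have singularities. Dubins and Schwarz [6] prove a Borsuk–Ulam theorem for discontinuous maps, and Chase et al. [4] use topology to limit replicable learning. That a deterministic mean must be unstable somewhere is the common idea of this tradition. Our results quantify the instability for changes of a single record and for randomized statistics.

Two of our constructions are borrowed from geometry. The random cut adapts the deformation onto a grid skeleton of Federer and Fleming [12]. The quantile datasets in Appendix A.1 are a version of edgewise subdivision [9]. Our variance bound is the Efron–Stein inequality [10], in the form given in [3].

## 6 CONCLUSION

For nondegenerate smooth functions of means and for clustered Fréchet means, one homotopy invariant determines the optimal rate of centered output perturbation. The same rate governs private mechanisms that must also be concentrated on every dataset. For functions of means, this identifies exactly when the local model has the advantage, and it shows that a curator gains by adding noise in the ambient space.

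Two questions remain open: the optimal risk with arbitrary post-processing beyond the circle, and the dependence of the constants in Theorem 10 on the dimension.

## A SUPPLEMENTARY MATERIAL

### A.1 Auxiliary constructions and notation

Fix a smooth embedding of $Y$ in a Euclidean space, scaled so that it does not increase distances. Choose $r_0\in(0,1)$ so that the nearest-point projection $\varpi$ onto $Y$ is smooth on a neighborhood of the closed $5r_0$-neighborhood of $Y$. Balls in $Y$ have volume at most $Cr^\ell$ for all radii $r$, and at least $cr^\ell$ for $r\le1$. We also use that a locally Lipschitz map on a compact set is Lipschitz.

*A.1.1 Quantile datasets.* Given a list of records $z_1,\dots,z_q$, let $\Lambda$ be the simplex of probability vectors on its indices. For $w\in\Lambda$, put $S_j=w_1+\dots+w_j$, and define $Q_w(s)=z_j$ for $S_{j-1}\le s<S_j$. Set

$$D(w)=\big(Q_w((i-\tfrac12)/N)\big)_{i=1}^N .$$

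**Lemma 20.** *The dataset $D(w)$ uses index $j$ a number of times within one of $Nw_j$, and never if $w_j=0$. Moreover,*

$$d_H(D(w),D(w'))\le q\,(N\|w-w'\|_1+1).\tag{1}$$

*In a problem of type (A), each point of $\operatorname{conv}\varphi(\mathcal X)$ is within $C/N$ of $\bar\varphi(D)$ for some $D$.*

PROOF. The first claim counts grid points in an interval of length $w_j$. Record $i$ can differ between the two datasets only if $(i-\frac12)/N$ lies between $S_j$ and $S'_j$ for some $j$. Since $|S_j-S'_j|\le\|w-w'\|_1$, this gives (1). For the last claim, use Carathéodory's theorem and the first claim with $q=m+1$. □

*A.1.2 Interpolation.*

**Lemma 21.** *Let $G$ be any map from $\Lambda$ to a Euclidean space with $\|G(w)-G(w')\|\le b+B\|w-w'\|_1$, where $b,B>0$. Then some continuous map $\widetilde G$ is within $2b$ of $G$ everywhere.*

PROOF. Triangulate $\Lambda$ with mesh at most $b/B$, and interpolate the values at the vertices affinely. □

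### A.2 Proofs omitted from Section 2

PROOF OF FACT 2. Iterating Definition 1 gives

$$P[A]\le e^{h\epsilon}P'[A]+\delta\,\frac{e^{h\epsilon}-1}{e^\epsilon-1}\le e^2P'[A]+\frac{e^2-1}{50}.$$

Both claims follow. □

PROOF OF LEMMA 5. A map into $Y$ from a complex of dimension less than $k(Y)$ can be contracted one cell at a time. Conversely, compose an essential map $\mathbb S^{k(Y)}\to Y$ with the right inverse. □

PROOF OF FACT 6. Suppose that $G(x)\ne G(-x)$ for all $x$. Then $G(x)-sG(-x)$ is nonzero for $0\le s\le1$. Normalizing it gives a homotopy from $G$ to an odd map. Odd maps have odd degree [13, Proposition 2B.6], a contradiction. □

### A.3 Proofs omitted from Section 3

*A.3.1 Proofs related to the lower bounds.*

PROOF OF LEMMA 11. We first construct the following objects, independently of $N$: a finite complex $L$ of dimension $k$, an essential map $\gamma:L\to Y$, a finite list of records, and a piecewise linear map $w:L\to\Lambda$. Writing $D_s=D(w(s))$, they will satisfy, for large $N$,

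$$D_s\text{ is admissible and }d(\theta(D_s),\gamma(s))\le r_0\quad\text{for all }s\in L.\tag{2}$$

For type (A), nondegeneracy provides $u:L\to W$ with $\gamma=g\circ u$ essential. Subdivide $L$ until the affine interpolation $\bar u$ of the vertex values of $u$ has values in $W$, and $g\circ\bar u$ is within $r_0/2$ of $\gamma$. For each vertex $v$, choose a finitely supported distribution on records with feature mean $u(v)$. Interpolate these distributions affinely to obtain $w$. By Lemma 20, $\bar\varphi(D_s)$ is within $C/N$ of $\bar u(s)$. Since $\bar u(L)$ is a compact subset of $W$, (2) follows.

For type (B), take an essential map $\gamma$ from $L=\mathbb S^k$. Triangulate $L$ so that the image of each simplex has diameter at most $\min\{\rho,r_0\}$. Use the images of the vertices as records and the barycentric coordinates as $w$. Then (2) follows from Fact 3.

Realize $L$ in a Euclidean space, so that $w$ is Lipschitz. Draw $s\in L$ by choosing a simplex uniformly and then a uniform point in it. Every ball of radius $t\le1$ centered in $L$ has probability at least $ct^k$. Let $\mu$ be the law of $D_s$, and put $a_0=r_0/(2q+2)$.

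Now let $F$ be as in the statement, and put $G(w)=F(D(w))$. Splitting a Hamming path into pieces of length at most $h$ and using (1) gives

$$d(G(w),G(w'))\le a(q+1)+aq\epsilon N\|w-w'\|_1\le \frac{r_0}2+aq\epsilon N\|w-w'\|_1 .\tag{3}$$

By Lemma 21, a continuous map $\widetilde G$ into the ambient space is within $r_0$ of $G$.

Suppose that $d(F(D_s),\gamma(s))\le4r_0$ for all $s$. The segment from $\widetilde G(w(s))$ to $\gamma(s)$ then stays within $5r_0$ of $Y$. Applying $\varpi$ shows that $\gamma$ is homotopic to $\varpi\circ\widetilde G\circ w$. This map factors through the convex set $\Lambda$, which contradicts the choice of $\gamma$. Hence

$$d(F(D_{s_0}),\gamma(s_0))>4r_0\quad\text{for some }s_0\in L.$$

Let $t=c_1/(a\epsilon N)\le c_1$, where $c_1$ is a small constant. For $s$ within $t$ of $s_0$, (3) gives $d(F(D_s),F(D_{s_0}))\le r_0$. Uniform continuity gives $d(\gamma(s),\gamma(s_0))\le r_0$. Together with (2), these imply $d(F(D_s),\theta(D_s))\ge r_0$. The set of such $s$ has probability at least $ct^k$. □

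PROOF OF LEMMA 12. There is a fixed ball $B_0\subseteq Y$ such that every $y\in B_0$ has an admissible dataset $D_y$ with $d(\theta(D_y),y)\le C/N$. For type (A), use a local right inverse of $g$ near a point with surjective differential, followed by Lemma 20. For type (B), use constant datasets. We may take $D_y$ to be constant on the cells of a finite measurable partition of $B_0$ of mesh $1/N$.

Let $y$ be uniform on $B_0$, and let $\mu'$ be the law of $D_y$. Put $\sigma=\min\{1,h\Delta\}$. Cover $Y$ by $J\le C\sigma^{-\ell}$ balls of radius $\sigma$, with centers $y_1,\dots,y_J$.

The point $f(D_y)$ is joined to one of these centers by at most $h$ geodesic steps of length at most $\Delta$. By Fact 2 and Fubini's theorem, for every $r>0$,

$$\mathbb E_y\,K(f(D_y))[B(y,r)]\le\frac17+8\sum_{j=1}^J\mathbb E_y\,K(y_j)[B(y,r)]\le\frac17+C(r/\sigma)^\ell .$$

For $r=c\sigma$, this is at most $1/2$. Replacing $y$ by $\theta(D_y)$ changes distances by at most $C/N$. □

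*A.3.2 Proofs related to the random cut.*

PROOF OF LEMMA 13. We begin by giving both families a common form. We need $\varphi,g,V,U$ with $\operatorname{ord}(g)=k$, such that admissible datasets have $\bar\varphi(D)\in U$. We also need a statistic $\tilde\theta$, defined whenever $\bar\varphi(D)$ lies in a fixed compact neighborhood of $U$ in $V$, with three properties:

- it agrees with $\theta$ on admissible datasets;
- it is within $R$ of $g(\bar\varphi(D))$;
- it changes by at most $C/N$ between adjacent datasets in its domain.

For type (A), take $\tilde\theta=g\circ\bar\varphi$.

For type (B), let $\varphi$ be the embedding of $Y$. Let $V$ be a tubular neighborhood, $g=\varpi$, and $U$ a smaller closed tubular neighborhood. Lemma 5 gives $\operatorname{ord}(g)=k(Y)$. Choose a smooth cutoff $\lambda:[0,\infty)\to[0,1]$ that equals one on $[0,R/2]$ and zero on $[R,\infty)$. Define

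$$\operatorname{clip}_y(x)=\exp_y\big(\lambda(d(y,x))\log_yx\big),$$

with value $y$ when $d(y,x)\ge R$. This map is jointly Lipschitz and has values in $B(y,R)$.

Let $\tilde\theta(D)$ be the Fréchet mean of the clipped records, with $y=g(\bar\varphi(D))$. Changing one record moves $y$, and hence all other clipped records, by at most $C/N$. Fact 3 gives the second and third properties. If $\rho$ is small, an admissible dataset has $\bar\varphi(D)\in U$ and lies in $B(y,R/2)$. Clipping then has no effect, which gives the first property.

Write $U_j$ for the closed $j$-neighborhood of $U$ in the maximum norm. Rescale the feature space so that $U_4\subset V$ and $\tilde\theta$ is defined over $U_1$.

Assume first that $k<\infty$. Every compact subset of $V$ lies in a finite cubical complex in $V$, so $k\le m$. Let $\Sigma$ be the union of the $(k-1)$-dimensional faces of the integer grid that are contained in $U_4$. By the definition of $k$, there is a homotopy $A:\Sigma\times[0,1]\to Y$ from $g|_\Sigma$ to a constant $y_0$.

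We can take $A$ to be Lipschitz. Indeed, approximate it uniformly by a smooth map into the ambient space, correct the errors at times $0$ and $1$ by terms affine in time, and apply $\varpi$. This choice does not depend on $t$ or $N$.

For $j\in\mathbb Z$ and $|v|\le1/2$, define

$$\psi(j+\tfrac12+v)=j+\tfrac12+\max\{-\tfrac12,\min\{\tfrac12,v/(2t)\}\}.$$

Let $\Psi$ apply $\psi$ to each coordinate. It is $1/(2t)$-Lipschitz and preserves every closed grid cube. Let $b(z)$ be the $k$-th smallest of the distances from the coordinates of $z$ to $\mathbb Z+\frac12$. The function $b$ is $1$-Lipschitz in the maximum norm. If $b(z)\ge t$, then $\Psi(z)$ has at most $k-1$ noninteger coordinates.

Draw $\omega$ uniformly from $[0,1]^m$. Suppose that $u=\bar\varphi(D)$ lies in $U_1$ and that $b(u+\omega)\ge t$. Then $v=\Psi(u+\omega)$ lies in $\Sigma$, and the segment $[u,v]$ lies in $U_3$. Define a path $\Gamma_D:[0,1]\to Y$ by traversing, in equal times,

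1. the shortest geodesic from $\tilde\theta(D)$ to $g(u)$;
2. the image under $g$ of the segment $[u,v]$;
3. the path $A(v,\cdot)$ from $g(v)$ to $y_0$.

Each path has speed at most $C$. Between adjacent datasets, $\tilde\theta$ and $u$ move by at most $C/N$, and $v$ moves by at most $C/(tN)$. Since $R$ is below the injectivity radius, the geodesic is Lipschitz in its endpoints. Therefore, whenever both paths are defined and $D,D'$ are adjacent,

$$d(\Gamma_D(s),\Gamma_{D'}(s'))\le C\big(|s-s'|+1/(tN)\big).\tag{4}$$

Now put

$$\chi(D)=\min\big\{1,\ \max\{\operatorname{dist}_\infty(u,U),\ 2-b(u+\omega)/t\}\big\}\in[0,1].$$

This function has sensitivity at most $C/(tN)$. If $\chi(D)<1$, then $\Gamma_D$ is defined, and we set $f_\omega(D)=\Gamma_D(\chi(D))$. Otherwise, set $f_\omega(D)=y_0$.

Consider adjacent datasets. If both have $\chi<1$, (4) bounds the change in $f_\omega$ by $C/(tN)$. If only $D$ has $\chi<1$, then $1-\chi(D)\le C/(tN)$, so $f_\omega(D)$ is within $C/(tN)$ of $\Gamma_D(1)=y_0$. This proves the sensitivity bound.

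For admissible $D$, we have $f_\omega(D)=\theta(D)$ unless $b(u+\omega)<2t$. That event requires $k$ coordinates to be within $2t$ of a half-integer. Its probability is at most $\binom mk(4t)^k$.

If $k=\infty$, let $\Sigma$ be the union of all grid cubes contained in $U_4$, and use a Lipschitz null-homotopy $A$ of $g|_\Sigma$. Take $f(D)=A(u,\operatorname{dist}_\infty(u,U))$ for $u\in U_1$, and $f(D)=y_0$ otherwise. The same argument gives sensitivity $C/N$. □

*A.3.3 Proofs related to the optimal rate.*

PROOF OF PROPOSITION 18. Add independent Laplace noise to the coordinates of $\bar\varphi(D)$, at scale $C/(\epsilon N)$. Alternatively, in the local model, add it to each $\varphi(x_i)$ at scale $C/\epsilon$ and average. The $L^p$ errors are at most $C/(\epsilon N)$ and $C/(\epsilon\sqrt N)$, the latter by the Marcinkiewicz–Zygmund inequality. Move the result to a nearest point of $U$, which at most doubles the error, and apply the Lipschitz map $g|_U$.

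For the lower bounds, take $u_0\in W$ with $dg_{u_0}\ne0$. Differences of feature vectors span $\mathbb R^m$, so some records $z,z'$ satisfy $dg_{u_0}(\varphi(z')-\varphi(z))\ne0$. For a suitable smooth $\zeta:Y\to\mathbb R$, the derivative of $\zeta\circ g$ in this direction is at least $c$ on a ball around $u_0$ in $W$.

Let $\lfloor c_2N\rfloor$ records be free to equal $z$ or $z'$, where $c_2$ is a small constant. Fix the others so that their feature mean is within $C/N$ of $u_0$. All resulting means lie in that ball. If the numbers of occurrences of $z'$ in two such datasets differ by $j$, their targets are thus at least $cj/N$ apart.

In the central model, take two datasets that differ by $h$ replacements of $z$ by $z'$. Fact 2 prevents their outputs from lying in two disjoint balls with probability $0.95$ each. The risk is therefore at least $ch/N$.

In the local model, choose the free records independently and uniformly. Given the reports, they remain independent, and each value has probability at least $1/(1+e)$. By the Berry–Esseen theorem, any interval of length $c\sqrt N$ contains the count with conditional probability at most $1/2$. The risk is therefore at least $c/\sqrt N$. □

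PROOF OF THEOREM 10. For part 1, use the statistic of Lemma 13, and let $\Delta$ be its sensitivity bound. Let $K(y)$ have density proportional to $\exp(-\epsilon d(y,\cdot)/(2\Delta))$. The numerator and the normalizing constant each change by a factor of at most $e^{\epsilon/2}$ when $y$ moves by $\Delta$. Hence this is a centered output perturbation with $\delta=0$.

Put $\sigma=2\Delta/\epsilon$. If $\sigma\le1$, the volume bounds show that the normalizing constant is at least $c\sigma^\ell$, and that the unnormalized $p$-th moment is at most $C\sigma^{\ell+p}$. Thus $\mathbb E\,d(K(y),y)^p\le C\sigma^p$. For $\sigma>1$, this holds because $Y$ is bounded. By Markov's inequality, the spread is at most $C\sigma$.

If $k=\infty$, we are done. Otherwise,

$$\mathcal R_p^p\le C\big((t\epsilon N)^{-p}+t^k\big).$$

The choice $t=(\epsilon N)^{-p/(k+p)}$ makes both terms equal to $\alpha_*^p$, and gives $\sigma\le C\alpha_*$.

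For $k=\infty$, parts 2 and 3 follow from Proposition 18. Assume that $k<\infty$. For large $\epsilon N$, we have $(\epsilon N)^{-1}\le\alpha_*\le a_0/2$, and $N\alpha_*$ is large. Moreover,

$$(\alpha_*\epsilon N)^{-k}=\alpha_*^p.\tag{5}$$

For part 2, fix a seed. If $h\Delta_\omega\ge\alpha_*$, Lemma 12 shows that the $p$-th moment of the error under $\mu'$ is at least $c\alpha_*^p$.

If $h\Delta_\omega<\alpha_*$, apply Lemma 11 to $F=f_\omega$ with $a=\alpha_*$. By (5), the statistic errs by at least $r_0$ with $\mu$-probability at least $c\alpha_*^p$. Centered noise stays within $r_0/2$ of its input with probability at least $c$. Thus the $p$-th moment under $\mu$ is at least $c\alpha_*^p$.

For every seed, the $p$-th moment under $(\mu+\mu')/2$ is therefore at least $c\alpha_*^p$. Averaging over the seed proves part 2.

For part 3, suppose that the spread is less than $\alpha_*$, and fix a seed. Let $F(D)$ be the center of a ball of radius $\alpha_*$ that has probability at least $0.95$ under $\mathcal M_\omega(D)$. If $d_H(D,D')\le h$, Fact 2 forces the balls for $D$ and $D'$ to intersect. Hence Lemma 11 applies with $a=2\alpha_*$.

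With $\mu$-probability at least $c\alpha_*^p$, the center errs by at least $r_0$. On these datasets, the output errs by at least $r_0-\alpha_*\ge r_0/2$ with probability at least $0.95$. Averaging over the seed completes the proof. □

*A.3.4 Proofs related to post-processing.*

PROOF OF THEOREM 14, PART 1. Start with all records at angle zero. Advance the records by $\pi/2$ one at a time, and repeat this four times. This gives a closed walk $D_0,\dots,D_{4N}=D_0$ of adjacent datasets, each with $\|\bar x\|\ge1/\sqrt2$.

Their targets $\theta_j$ move once around the circle. The steps have lengths in $[1/N,2/N]$, because the derivative of $\arctan(s/(1-s))$ lies in $[1,2]$ on $(0,1)$.

Fix a seed, and let $\alpha^p$ be the $p$-th moment of the error, averaged over these $4N$ datasets. It suffices to show that $\alpha\ge c(\epsilon N)^{-1/(1+p)}$. Put $\beta=480\max\{\alpha,1/N\}$. We may assume that $\beta\le1/10$.

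Call $j$ *good* if the error on $D_j$ is at most $\beta$ with probability at least $0.95$. By Markov's inequality, at most $N/6$ indices are not good. Take three arcs of length $\pi/3$, separated by gaps of the same length. Each arc contains at least $N/3$ targets, hence at least $N/6$ good ones.

A ball of radius $2\beta$ contains at most $5\beta N$ targets. We can thus greedily select at least $1/(30\beta)$ good indices in each arc, with all selected targets more than $2\beta$ apart. By Fact 2, distinct selected indices satisfy

$$d(f(D_i),f(D_j))>h\Delta.\tag{6}$$

Since $h\ge2$, this implies $\Delta<\pi/2$.

Assign to each step between adjacent datasets the signed angle by which $f$ moves. Around a closed walk of length four, these angles sum to zero: the sum is a multiple of $2\pi$ of absolute value less than $2\pi$. Exchanging consecutive moves of different records therefore preserves the total angle of a walk.

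By such exchanges, our walk becomes $N$ closed walks of length four, one for each record. Its total angle is thus zero. We obtain real lifts $y_j$ of $f(D_j)$ with $|y_{j+1}-y_j|\le\Delta$ and $y_{4N}=y_0$.

Consider the smallest and largest selected lifts. One of the three arcs, say $I$, contains neither of the corresponding targets. The part of the walk whose targets are at distance at least $\pi/3$ from $I$ is connected and includes both extremes.

For each selected index $i$ with target in $I$, consider the interval $[y_i-h\Delta/2,\ y_i+h\Delta/2)$. By (6), these intervals are disjoint and lie between the two extremes. The part of the walk just described visits each of them at least $h$ times, since its steps have length at most $\Delta$.

At each such visit, Fact 2 shows that the output lies in $B(\theta_i,\beta)$ with probability at least $0.1$. Its error is then at least $\pi/3-\beta$. Consequently,

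$$\alpha^p\ge\frac1{4N}\cdot\frac h{30\beta}\cdot\frac{(\pi/3-\beta)^p}{10}\ge\frac c{\beta\epsilon N}.$$

If $\alpha\ge1/N$, this gives $\alpha^{p+1}\ge c/(\epsilon N)$. Otherwise, it gives $\alpha^p\ge c$, which also suffices. □

PROOF OF THEOREM 14, PART 2. Triangulate the sphere by radially projecting the boundary of a fine inscribed simplicial polytope, so that each simplex has angular diameter at most $1/10$. Use its vertices as records. The barycentric coordinates define a Lipschitz map $w:\mathbb S^{n-1}\to\Lambda$. Each dataset $D_x=D(w(x))$ is admissible and has its target within $1/10$ of $x$.

Fix a seed. We claim that, for some $x_0$,

$$d(f(D_{x_0}),f(D_{-x_0}))\le C\Delta.$$

This is immediate if $\Delta\ge1/(4q)$. Otherwise, (1) and Lemma 21 give a continuous map on $\Lambda$ within $2q\Delta<1/2$ of $f(D(w))$. Normalize it and compose it with $w$. The result is null-homotopic, so Fact 6 proves the claim.

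If $d(x,x_0)\le1/(\epsilon N)$, then (1) gives $d(f(D_x),f(D_{-x}))\le C\Delta/\epsilon$. Under pure DP, the two output distributions are within a constant factor of each other. Their targets are more than two radians apart. The probabilities of an error exceeding one radian therefore sum to at least $c$.

These points $x$ form a cap of normalized measure at least $c(\epsilon N)^{-(n-1)}$. Average over uniform $x$, and then over the seed. □

*A.3.5 Proofs related to the square-root law.*

PROOF OF THEOREM 16. Write $\Delta=\Delta_2(f)$ and $v=\min\{n,2N\}\Delta^2/4$. If $v\ge1$, the upper bound follows from the diameter of the sphere. Assume that $v<1$.

Triangulate the sphere with mesh at most $\eta$, and cone the triangulation to the origin. Label the boundary vertices by themselves and the origin by an arbitrary record. Each point $u$ of the unit ball has barycentric weights $w(u)$, which depend continuously on $u$ and have at most $n+1$ nonzero entries.

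Let $T_i$ be independent and uniform on $((i-1)/N,i/N)$. Define

$$X(u)=\big(Q_{w(u)}(T_i)\big)_{i=1}^N,\qquad F(u)=\mathbb E f(X(u)).$$

The law of each record depends continuously on $u$ and is supported in a fixed finite set. Thus $F$ is continuous, even if $f$ is not.

Suppose that record $i$ has $s_i$ possible values. The quantile function has at most $n$ breakpoints, so $\sum_i(s_i-1)\le n$. The Efron–Stein inequality [3, Theorem 3.1] bounds the variance by half the sum of the expected squared changes caused by resampling one record. Apply it to each coordinate of $f$ and sum. Resampling changes record $i$ with probability at most $1-1/s_i$, so

$$1-\|F(u)\|^2\le\frac{\Delta^2}2\sum_i\Big(1-\frac1{s_i}\Big)\le\Delta^2\min\Big\{\frac n4,\frac N2\Big\}=v.$$

Here we used $1-1/s\le(s-1)/2$ for positive integers $s$.

It follows that $F$ has no zero. Its normalization on the boundary extends to the ball and is therefore null-homotopic. By Fact 6, $F(x)$ and $F(-x)$ point in the same direction for some unit vector $x$. For independent draws of the two datasets,

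$$\mathbb E\|f(X(x))-f(X(-x))\|^2=2-2\|F(x)\|\,\|F(-x)\|\le2v .$$

The draws are always $\eta$-opposite. One realization thus satisfies the asserted upper bound.

For the converse, let $\operatorname{sgn}(0)=1$. We use that normalization is $1/r$-Lipschitz on the vectors of norm at least $r$.

First let $r=\min\{n,N\}$, and normalize the vector

$$\frac{\bar x}2+\frac1{\sqrt r}\sum_{j=1}^r\operatorname{sgn}\big((x_j)_j\big)\,e_j$$

to obtain $f(D)$. Before normalization, its norm lies in $[1/2,3/2]$ and its sensitivity is at most $1/N+2/\sqrt r\le3/\sqrt r$. Hence $\Delta_2(f)\le6/\sqrt r$.

If all records are within $\eta$ of $x$, the inner product of this vector with $x$ is at least $(1-\eta)/2-\eta\sqrt r$. Therefore $s(f)\ge2/3$, and $\operatorname{Sep}(n,N)\ge\sqrt r/9$.

For the exact limit, form $n$ disjoint groups of $\lfloor N/n\rfloor$ records. Let $u_j$ be the average of coordinate $j$ in group $j$. Put

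$$\tau=(1-\|u\|)_+,\qquad G(u)=u+\frac{\tau\operatorname{sgn}(u)}{\sqrt n},\qquad f(D)=\frac{G(u)}{\|G(u)\|},$$

with the sign taken coordinatewise. We have $\|G(u)\|^2\ge\|u\|^2+\tau^2\ge1/2$. For a fixed sign pattern, $G$ is $2$-Lipschitz, so its normalization is $2\sqrt2$-Lipschitz.

Where one coordinate of $u$ changes sign, the two one-sided values of $G$ differ by $2\tau/\sqrt n$. They have the same norm, which is at least $\tau$. The normalized jump is therefore at most $2/\sqrt n$.

Changing one record affects at most one coordinate of $u$, by at most $2/\lfloor N/n\rfloor$. Hence

$$\Delta_2(f)\le\frac2{\sqrt n}+\frac{4\sqrt2}{\lfloor N/n\rfloor}.$$

If all records are within $\eta$ of $x$, then $\|u-x\|\le\sqrt n\,\eta$ and $\|G(u)-x\|\le2\sqrt n\,\eta$. Thus $s(f)=2$. Letting $N\to\infty$ matches the upper bound $\sqrt n$. □

PROOF OF COROLLARY 17. The surface distance is at least the Euclidean distance and at most $\pi/2$ times it. By Theorem 16, the values of $f$ on some $\eta$-opposite datasets are therefore joined by at most $\lceil\pi\sqrt n/2\rceil$ geodesic steps of length at most $\Delta$. Apply the privacy guarantee of the kernel at each step. □
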